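# Recovering a time series from its randomly left-truncated sample: identification and minimax rates for forecast quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract:** Random left-truncation removes terms from a time series and does not record where they were. We prove that the surviving records nevertheless determine the whole law of any stationary ergodic series, under the same support conditions that identify its marginal. For strongly mixing series we find the minimax exponent for serial moments and for the conditional quantile of the next value given $d$ lags. The truncation enters the exponent through a single number, the smallest probability $\gamma$ with which a value is retained. With $\theta=\min\{1,\gamma/(1-\gamma)\}$, the rates are $n^{-\theta/2+o(1)}$ and $n^{-2\theta/(4+d\theta)+o(1)}$. The complete-data exponents therefore survive exactly when $\gamma\ge 1/2$, and no polynomial rate is possible when $\gamma=0$. For $\gamma>0$, an explicit kernel estimator attains the optimal exponent almost surely and uniformly, without knowing the truncation law.

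**Keywords and phrases:** Analytic continuation · Conditional quantile · Identifiability · Minimax rate · Strong mixing · Truncated data.

**Mathematics Subject Classification:** 62G05 · 62G20 · 62M10.

**Contents:** 1. Introduction · 2. Definition of the estimator · 3. Assumptions and main results · 4. Applications to prediction · 5. Proofs

## 1. Introduction

Let $\mathcal Z_t=(\mathcal X_t,\mathcal Y_t)$, $t\in\mathbb Z$, be a strictly stationary sequence in $\mathbb R^2$ whose response $\mathcal Y_t$ has a continuous distribution function (df) $F$. Let $(\mathcal T_t)$ be iid with continuous df $G$, independent of $(\mathcal Z_t)$. Under random left-truncation (RLT), date $t$ leaves a record only when $\mathcal Y_t\ge\mathcal T_t$. If $\tau_1<\tau_2<\cdots$ are the positive dates at which this happens, the data are
$$(X_i,Y_i,T_i)=(\mathcal X_{\tau_i},\mathcal Y_{\tau_i},\mathcal T_{\tau_i}),\qquad 1\le i\le n .$$
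The dates $\tau_i$ are not observed, and in particular the size of the original sample is unknown.

The df's $F$ and $G$ are estimated by the product-limit estimators of Lynden-Bell [8], and Woodroofe [16] found when they are identifiable. Kernel conditional quantiles were treated by Lemdani *et al.* [7] for iid data. Ould-Saïd, Yahia and Necir [10], motivated by autoregressive and ARCH series and by prediction, obtained a strong uniform rate under strong mixing. Their Remark 3.2 observes that the link between the dependence of the original series and that of the records is not understood.

These results concern the law of a single pair $\mathcal Z_t$. Forecasting needs more, namely
$$F(y|x)=\mathbb P\big(\mathcal Y_d\le y\mid(\mathcal X_0,\dots,\mathcal X_{d-1})=x\big),\qquad q_p(x)=\inf\{y:F(y|x)\ge p\},$$
where $d\ge1$ and $0<p<1$. The case $\mathcal X_t=\mathcal Y_t$ is quantile autoregression. It cannot be reduced to [10] by putting lagged responses in the covariate, since a value lost at date $t-1$ is not reported at date $t$. Nor can successive records be treated as successive dates. We therefore ask whether the dynamics of the original series can be recovered at all, and at what rate.

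Let $a_F,b_F,a_G,b_G$ be the endpoints of the supports of $F$ and $G$, and put
$$\gamma=G(a_F),\qquad \theta=\min\Big\{1,\frac{\gamma}{1-\gamma}\Big\},\qquad \kappa=\frac{2\theta}{4+d\theta}. \tag{1}$$
We show that the law of the series is identified (Theorem 3.1) and that $q_p$ can be estimated at the rate $n^{-\kappa+o(1)}$ (Theorem 3.2). No estimator has a better exponent, even when $F$ and $G$ are known (Theorem 3.3).

Earlier work on series with lost dates assumes either sampling independent of the values or a finite-state model. Shapiro and Silverman [14] showed that Poisson sampling identifies the spectrum. Barsotti *et al.* [2] estimate a finite Markov chain with known forbidden transitions, seen after unknown iid gaps. Perets *et al.* [11] give algorithms for finite hidden Markov models with state-dependent omissions. In trace reconstruction (Hartung *et al.* [5], Ban *et al.* [1]), one has many independent traces of finite strings.

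Mathematically, the closest work is on lossy population recovery from iid samples with a known, constant erasure probability. Following Moitra and Saks [9], Polyanskiy, Suresh and Wu [12] found there the exponent $\theta/2$ and its elbow at $1/2$; see also De *et al.* [4]. The complex-analytic viewpoint comes from these papers, and Lemma 5.6 adapts the extremal construction of [12]. Passing the data through a second deletion is a device used in [5]. To our knowledge, identification and minimax rates from one path of a general stationary series, under unknown value-dependent deletion, are new.

**Definition 1.1** *The strong mixing coefficient $\alpha(k)$ of $(\mathcal Z_t)$ is the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over $E\in\sigma(\mathcal Z_t,t\le0)$ and $E'\in\sigma(\mathcal Z_t,t\ge k)$.*

Section 2 constructs the estimator, Section 3 states the results and Section 4 applies them to prediction. All proofs are in Section 5.

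## 2. Definition of the estimator

Write $Z_i=(X_i,Y_i)$ and $\mu=\mathbb P(\mathcal Y_0\ge\mathcal T_0)$. The Lynden-Bell estimator of $G$ is
$$G_n(y)=\prod_{i:\,T_i>y}\Big(1-\frac1{nC_n(T_i)}\Big),\qquad C_n(y)=\frac1n\sum_{i=1}^n\mathbf 1_{\{T_i\le y\le Y_i\}}.$$

The idea is to delete still more data and then extrapolate back to no deletion. Put
$$\rho_w(g)=\frac1{g+w(1-g)}.$$
For real $w\ge1$ we may keep the $i$th record with probability $\rho_w(G(Y_i))$. A value $y$ of the original series then survives both deletions with probability $g\rho_w(g)$, where $g=G(y)$. Its odds of being lost are thereby multiplied by $w$. Thus $w=1$ corresponds to the observed series and $w=0$ to the original one.

For a sequence $u=(u_j)_{j\ge1}$ and a set $k=\{k_1<\dots<k_d\}$ of positive integers, let
$$\Pi_k(u)=\prod_{j\in k}u_j\prod_{j<k_d,\ j\notin k}(1-u_j).$$
When items are kept independently with probabilities $u_j$, this is the probability that the first $d$ survivors form the set $k$.

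Given a bandwidth $h\le1$, set
$$\ell=\log n,\qquad n_h=nh^d,\qquad m=\lfloor\ell\log n_h\rfloor,\qquad b=\lceil\ell^3\rceil .$$
We extrapolate from $w=\ell$ to $w=0$ by the Taylor polynomial
$$\mathcal Ef=\sum_{j=0}^m\frac{(-\ell)^j}{j!}f^{(j)}(\ell).$$
For a bounded measurable $\varphi$ on $(\mathbb R^2)^{d+1}$, define
$$W_{i,k}=\frac1{G_n(Y_i)}\,\mathcal E\Big[w\mapsto\Pi_k\Big(\big(\rho_w(G_n(Y_{i+j}))\big)_{j\ge1}\Big)\Big],$$
$$S_n(\varphi)=\sum_{i=1}^{n-b}\ \sum_{k:\,k_d\le b}W_{i,k}\,\varphi(Z_i,Z_{i+k_1},\dots,Z_{i+k_d}). \tag{2}$$
A quotient with zero denominator is read as $0$. The weights involve only derivatives of explicit rational functions, and no random deletion is actually performed.

The serial moment $\langle\varphi\rangle=\mathbb E\varphi(\mathcal Z_0,\dots,\mathcal Z_d)$ is estimated by $\langle\varphi\rangle_n=S_n(\varphi)/S_n(1)$, with $h=1$. For a kernel $K$ on $\mathbb R^d$ and $z_j=(x'_j,y'_j)$, put
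$$\varphi_{x,y}(z_0,\dots,z_d)=K\Big(\frac{x-(x'_0,\dots,x'_{d-1})}h\Big)\mathbf 1_{\{y'_d\le y\}} .$$
The estimators of the forecast df and quantile are
$$F_n(y|x)=\frac{S_n(\varphi_{x,y})}{S_n(\varphi_{x,\infty})},\qquad q_{p,n}(x)=\inf\{y:F_n(y|x)\ge p\}. \tag{3}$$

## 3. Assumptions and main results

Fix a bounded open interval $U$, a compact set $\Omega\subset U^d$ and a constant $A\ge1$. Choose $h_0\in(0,1]$ such that $\Omega+[-2h_0,2h_0]^d\subset U^d$.

**(T1)** $a_G\le a_F$ and $b_G\le b_F$.

**(T2)** $a_G<a_F$ (equivalently, $\gamma>0$) and $b_G<b_F$.

**(T3)** For some $C,\beta>0$, $G(y)-\gamma\le CF(y)^\beta$ for all $y\ge a_F$.

**(K)** $K$ is a symmetric Lipschitz probability density supported in $[-1,1]^d$.

**(M)** $\alpha(k)\le Ak^{-\nu}$ for all $k\geq 1$, where $\nu>4+5d/2$.

**(D1)** On $U^d$, the density $v$ of $(\mathcal X_0,\dots,\mathcal X_{d-1})$ is $A$-Lipschitz and at least $1/A$.

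**(D2)** For $r\le2d$ and $t_1<\dots<t_r$, the law of $(\mathcal X_{t_1},\dots,\mathcal X_{t_r})$ has on $U^r$ a density bounded by $A$.

**(D3)** For every $y$, $F(y|\cdot)$ is $\mathcal C^2$ on $U^d$, with first and second partial derivatives bounded by $A$.

**(D4)** $|F(q_p(x)+z\,|\,x)-p|\ge|z|/A$ for $x\in\Omega$ and $|z|\le1/A$.

**(H)** $\frac12n^{-1/(4+d)}\le h\le h_0$.

**Remark 3.1** *(T1) is Woodroofe's condition for identifying $F$ and $G$, and (T2) implies it. (T3) serves only to replace $n^{o(1)}$ by a power of $\log n$. It holds if $G$ is Lipschitz and $F$ has a density bounded away from zero just to the right of $a_F$.*

**Remark 3.2** *In contrast with [10], mixing is assumed of the original series. No mixing property of the records is used. We have not optimized $\nu$ or the logarithmic powers.*

The first result needs neither mixing nor smoothness, and allows $\gamma=0$.

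**Theorem 3.1** *Consider two RLT models satisfying (T1) in which $(\mathcal Z_t)$ is ergodic. Either they have the same $G$ and the same law of $(\mathcal Z_t)_{t\in\mathbb Z}$, or the two laws of $(X_i,Y_i,T_i)_{i\ge1}$ are mutually singular.*

In the upper bounds, $c$ and $C$ are positive constants depending only on $F,G,d,\nu,A,U,\Omega,h_0$ and $K$. They may change from line to line. An event holds *with high probability* (whp) if its probability is at least $1-Cn^{-1-c}$. By the Borel–Cantelli lemma it then holds almost surely for all large $n$.

**Proposition 3.1** *Assume (T2) and (M).*

*(i) For each $\varphi$ with $|\varphi|\le1$, whp $|\langle\varphi\rangle_n-\langle\varphi\rangle|\le(\log n)^Cn^{-\theta/2}$.*

*(ii) If also (K), (D1)–(D3) and (H) hold, then whp*
$$\sup_{x\in\Omega}\sup_{y\in\mathbb R}|F_n(y|x)-F(y|x)|\le Ch^2+(\log n)^C(nh^d)^{-\theta/2}.$$

The weights do not involve $\gamma$, but the best bandwidth does. Let $\theta_n$ be obtained from (1) on replacing $\gamma$ by $G_n(\min_iY_i)$. Let $\hat h$ be the largest number $2^{-j}$ not exceeding $\min\{h_0,n^{-\theta_n/(4+d\theta_n)}\}$.

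**Theorem 3.2** *Assume (T2), (K), (M) and (D1)–(D4), and take $h=\hat h$. Then whp, and hence almost surely for large $n$,*
$$\sup_{x\in\Omega}|q_{p,n}(x)-q_p(x)|\le n^{-\kappa+o(1)} .$$
*The $o(1)$ is deterministic and uniform over the models that satisfy these assumptions with the given $F,G$ and constants. Under (T3) the bound is $(\log n)^Cn^{-\kappa}$.*

These exponents are optimal for each fixed pair $(F,G)$, already in the autoregressive case. Let $\mathcal P$ be the set of stationary laws with $\mathcal X_t=\mathcal Y_t$ and marginal $F$ that satisfy (M). Let $\mathcal P'\subset\mathcal P$ consist of those that also satisfy (D1)–(D4). The infima below run over all estimators based on $n$ records, including those that use $F$ and $G$.

**Theorem 3.3** *Assume (T1), and let $\varepsilon>0$.*

*(i) Let $\varphi(y_0,\dots,y_d)$ be bounded and not $F^{\otimes(d+1)}$-a.e. of the form $\varphi_1(y_0,\dots,y_{d-1})+\varphi_2(y_1,\dots,y_d)$. Then*
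$$\liminf_{n\to\infty}\ \inf_{\hat\varphi}\ \sup_{\mathcal P}\ \mathbb P\big(|\hat\varphi-\langle\varphi\rangle|\ge n^{-\theta/2-\varepsilon}\big)\ge\tfrac12 .$$

*(ii) Suppose that $\inf U>a_F$, that $F^{-1}(p)\in U$, and that $F$ has on $U$ a Lipschitz density $f$ bounded away from zero. If $A$ is large enough, then for every $x^*\in\Omega$,*
$$\liminf_{n\to\infty}\ \inf_{\hat q}\ \sup_{\mathcal P'}\ \mathbb P\big(|\hat q-q_p(x^*)|\ge n^{-\kappa-\varepsilon}\big)\ge\tfrac12 .$$

*If $\gamma>0$ and (T3) holds, the factor $n^{-\varepsilon}$ can be replaced in both parts by $(\log n)^{-C}$ for some $C$.*

**Remark 3.3** *The functions excluded in (i) have expectations that involve only $d$ consecutive terms. For $d=1$ the theorem covers every bounded $\varphi$ that is not additive.*

**Remark 3.4** *Slow mixing is not the cause of the loss. The proof gives the bounds with $n^{-\varepsilon}$ when $Ak^{-\nu}$ in (M) is replaced by any positive sequence of the form $e^{-o(k)}$. We make no optimality claim for classes with a prescribed geometric rate or Markov order. For $\gamma=0$ we prove identification and rule out polynomial rates, but do not determine the exact rate.*

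## 4. Applications to prediction

If the last $d$ covariates of the series equal $x$, then $q_{1/2,n}(x)$ is a robust forecast of the next response, and two quantiles give a forecast interval. Although computed from truncated records, the interval is calibrated for the original series.

**Corollary 4.1** *Assume (T2), (K), (M) and (D1)–(D3), let each $F(\cdot|x)$ be continuous, and take $h=\hat h$. Almost surely, for large $n$,*
$$\sup_{x\in\Omega}\ \sup_{0<p<p'<1}\big|F(q_{p',n}(x)|x)-F(q_{p,n}(x)|x)-(p'-p)\big|\le n^{-\kappa+o(1)}.$$

With one lag, the optimal exponent for the quantile is
$$\kappa=\frac25\quad\text{if }\gamma\ge\frac12,\qquad\kappa=\frac{2\gamma}{4-3\gamma}\quad\text{if }\gamma<\frac12 .$$
It equals $2/9$ at $\gamma=1/3$ and $2/17$ at $\gamma=1/5$. By comparison, the rate in [10] for a covariate and response of the same date does not depend on $\gamma>0$.

The overall retained fraction $\mu$ does not enter the exponent. It can be arbitrarily close to $1$ while $\kappa$ is arbitrarily close to $0$. The loss comes from the missing dates. If they were known, one could keep the runs of $d+1$ consecutive observed dates and weight them by $\prod_{j=0}^dG(\mathcal Y_{t+j})^{-1}$. These weights are bounded and remove the bias for every $\gamma>0$.

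## 5. Proofs

Put $g_t=G(\mathcal Y_t)$ and $\delta_t=\mathbf 1_{\{\mathcal Y_t\ge\mathcal T_t\}}$. Under (T1), $g_t>0$ almost surely. Given $(\mathcal Z_t)$, the $\delta_t$ are independent with means $g_t$. Define
$$\Phi(w)=\mathbb E\sum_k\Pi_k\big((g_j\rho_w(g_j))_{j\ge1}\big)\,\varphi(\mathcal Z_0,\mathcal Z_{k_1},\dots,\mathcal Z_{k_d}),$$
$$\zeta_0(w)=\frac{\delta_0}{g_0}\sum_k\Pi_k\big((\rho_w(g_{\tau_j}))_{j\ge1}\big)\,\varphi(\mathcal Z_0,\mathcal Z_{\tau_{k_1}},\dots,\mathcal Z_{\tau_{k_d}}),$$
and let $\zeta_t$ be $\zeta_0$ shifted by $t$ dates. Throughout, $n$ is large.

**Lemma 5.1** *Assume (T1) and ergodicity. Then $\Phi$ is analytic on $\operatorname{Re}w>0$, and $\Phi(w)\to\langle\varphi\rangle$ as $w\downarrow0$. Moreover $\mathbb E\zeta_0(w)=\Phi(w)$ for real $w\ge1$.*

**Proof.** Let $s=\operatorname{Re}w/|w|>0$. Projecting on the direction of $w$ gives $|g+w(1-g)|\ge sg+|w|(1-g)$. Hence $u_j=g_j\rho_w(g_j)$ satisfies $s|u_j|\le1-|1-u_j|$. Summing successively over $k_d,\dots,k_1$ and telescoping, we get $\sum_k|\Pi_k(u)|\le s^{-d}$. The partial sums defining $\Phi$ are thus analytic, locally bounded and pointwise convergent. Vitali's theorem gives analyticity.

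For real $w>0$, the $\Pi_k(u)$ are nonnegative with sum at most $1$. As $w\downarrow0$, the term with $k=\{1,\dots,d\}$ tends to $1$ almost surely. Dominated convergence gives the limit.

For $w\ge1$, the sum in $\zeta_0$ is the average, over the second deletion of Section 2, of $\varphi$ at $\mathcal Z_0$ and the first $d$ survivors. Given $(\mathcal Z_t)$, the dates $j\ge1$ survive both deletions independently with probabilities $u_j$. The factor $\delta_0/g_0$ is conditionally independent of them and has conditional mean $1$. ∎

In Lemmas 5.2–5.5 we assume (T2) and (M). For $j=0,1$, let $\mathbb D_j$ be the closed disc with centre $\ell$ and leftmost point
$$w_j=\frac{j-\theta}2+\frac1\ell .$$
The data give stable estimates of $\Phi$ on $\mathbb D_1$, while $\Phi$ itself is controlled on the larger disc $\mathbb D_0$, which contains $0$.

**Lemma 5.2** *(a) For $g\in[\gamma,1]$,*
$$\sup_{\mathbb D_1}|1-\rho_w(g)|\le1-\frac\theta{8\ell},\qquad\sup_{\mathbb D_0}|1-g\rho_w(g)|\le1-\frac\theta{8\ell}.$$
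*(b) If $f$ is continuous on the indicated disc and analytic inside it, then*
$$|\mathcal Ef|\le C\ell^2n_h^{(1-\theta)/2}\sup_{\mathbb D_1}|f|,\qquad|\mathcal Ef-f(0)|\le C\ell\,n_h^{-\theta/2}\sup_{\mathbb D_0}|f| .$$

**Proof.** (a) The case $g=1$ is trivial. Otherwise put $o=g/(1-g)\ge\theta$. The two quantities equal $|w-j|/|w+o|$, for $j=1$ and $j=0$ respectively. Since $\operatorname{Re}w>-\theta$, they are at most $|w-j|/|w+\theta|$.

The radius of $\mathbb D_j$ is at most $2\ell$, so $|w-w_j|^2\le4\ell(\operatorname{Re}w-w_j)$ on this disc. Using also $0<w_j+\theta\le2$, we obtain
$$|w+\theta|^2-|w-j|^2=(\theta+j)\Big(2(\operatorname{Re}w-w_j)+\frac2\ell\Big)\ge\frac{\theta(|w-w_j|^2+4)}{2\ell}\ge\frac{\theta|w+\theta|^2}{4\ell}.$$
This proves (a).

(b) By Cauchy's inequality on $\mathbb D_j$, the $i$th term of the Taylor series is at most $\lambda_j^i\sup_{\mathbb D_j}|f|$, where $\lambda_j=\ell/(\ell-w_j)$. We have $\log\lambda_j=(j-\theta)/(2\ell)+O(\ell^{-2})$ and $m\le\ell^2$. Hence $\lambda_j^m\le Cn_h^{(j-\theta)/2}$. For $j=1$, sum over $i\le m$, using $\lambda_1>1$. For $j=0$, sum over $i>m$, using $1-\lambda_0\ge c/\ell$. ∎

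Put $N=\lceil2n/\gamma\rceil$ and $D=\lceil2b/\gamma\rceil$. Call a box $J=J_0\times\dots\times J_{d-1}$ *admissible* in either of two cases:

- $h=1$ and $J=\mathbb R^d$;
- (D2) and (H) hold, and $J\subset U^d$ has sides at most $4h$.

Let $I_t(J)$ be the indicator that there are dates $t=t_0<\dots<t_{d-1}\le t+D$ with $\mathcal X_{t_j}\in J_j$ for all $j$. A union bound gives
$$\mathbb EI_0(J)\le\ell^Ch^d,\qquad\mathbb E[I_0(J)I_k(J)]\le\ell^Ch^{2d}\quad(k>D). \tag{4}$$

**Lemma 5.3** *Let $J$ be admissible. Let $\xi_t$ be a fixed real function of $(\mathcal Z_s,\mathcal T_s)_{t\le s\le t+D}$ with $|\xi_t|\le I_t(J)$. Outside an event of probability at most $Cn\,n_h^{-(\nu+1)/2}$,*
$$\max_{k\le N}\Big|\sum_{t=1}^k(\xi_t-\mathbb E\xi_t)\Big|\le\ell^C\sqrt{n_h}.$$

**Proof.** We use the bounded case of Rio's Fuk–Nagaev inequality [13, Theorem 6.2]. Let $\xi'_t$ be centred and bounded by $1$, with mixing coefficients $\alpha'$. If $s^2\ge\sum_{i,j\le N}|\operatorname{Cov}(\xi'_i,\xi'_j)|$ and $\lambda\ge r\ge1$, then
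$$\mathbb P\Big(\max_{k\le N}\Big|\sum_{t=1}^k\xi'_t\Big|\ge4\lambda\Big)\le4\Big(1+\frac{\lambda^2}{rs^2}\Big)^{-r/2}+\frac{8N}\lambda\,\alpha'(\lfloor\lambda/r\rfloor).$$

Take $\xi'_t=(\xi_t-\mathbb E\xi_t)/2$. Adjoining the independent iid sequence $(\mathcal T_t)$ does not increase mixing coefficients [3, Section 5], so $\alpha'(k)\le\alpha(k-D)$ for $k>D$. By (4), the covariance at lag $k$ is at most $\ell^Ch^d$ in absolute value for $k\le D$. For $k>D$ it is at most $\min\{\ell^Ch^{2d},4\alpha(k-D)\}$. Splitting the sum at $k=D+h^{-d}$ shows that we may take $s^2=\ell^Cn_h$.

Now choose $r=\ell^2$ and $\lambda=\ell^{C'}\sqrt{n_h}$, with $C'$ so large that $\lambda^2\ge rs^2$ and $\lfloor\lambda/r\rfloor-D\ge\sqrt{n_h}$. The first term is at most $4\cdot2^{-\ell^2/2}$, and the second has the stated order. ∎

Let $F^*$ and $G^*$ be the df's of $\mathcal Y_0$ and $\mathcal T_0$ given $\delta_0=1$, so that $dF^*=\mu^{-1}G\,dF$ and $dG^*=\mu^{-1}(1-F)\,dG$. Let $F_n^*$ and $G_n^*$ be the empirical df's of the $Y_i$ and the $T_i$.

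**Lemma 5.4** *The following event $\mathcal G$ holds whp:*

*(a) $\tau_n\le N$, and $\delta_{t+1}+\dots+\delta_{t+D}\ge b$ for all $1\le t\le N$;*

*(b) $\sup_y|F_n^*(y)-F^*(y)|+\sup_{y\ge a_F}|G_n(y)-G(y)|\le\ell^Cn^{-1/2}$.*

**Proof.** The $\delta_t$ dominate the iid Bernoulli$(\gamma)$ variables $\mathbf 1_{\{\mathcal T_t\le a_F\}}$. By Chernoff's bound, (a) fails with probability at most $e^{-n/4}+Ne^{-b/4}$.

Apply Lemma 5.3 with $h=1$ to the centred variables $\delta_t(\mathbf 1_{\{\mathcal Y_t\le y\}}-F^*(y))$, at $\lceil\sqrt n\rceil$ equally spaced quantiles of $F^*$, and stop the sums at $\tau_n$. Do the same for $G^*$. By monotonicity, both empirical df's have uniform error at most $\ell^Cn^{-1/2}$, outside a further event of probability $Cn^{1-\nu/2}$.

The same bound then holds for $C_n-C^*$, where $C^*=G^*-F^*=\mu^{-1}G(1-F)$. For $y\ge b_G$ we have $G_n(y)=G(y)=1$. On $[a_F,b_G]$, (T2) makes $1/C^*$ bounded and of bounded variation. Uniformly there, expanding the logarithm and then integrating by parts,
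$$-\log G_n(y)=\int_{(y,b_G]}\frac{dG_n^*}{C^*}+O(\ell^Cn^{-1/2})=\int_{(y,b_G]}\frac{dG^*}{C^*}+O(\ell^Cn^{-1/2}).$$
The last integral is $\int_{(y,b_G]}dG/G=-\log G(y)$. ∎

**Lemma 5.5** *There is $B=\ell^Cn_h^{(1-\theta)/2}$ such that $\sum_{k_d\le b}|W_{i,k}|\le2B$ on $\mathcal G$ for all $i\le n-b$. Further, let $J$ be admissible and $|\varphi(z_0,\dots,z_d)|\le\mathbf 1_J(x'_0,\dots,x'_{d-1})$. Then on $\mathcal G$, outside an event of probability at most $Cn\,n_h^{-(\nu+1)/2}$,*
$$|S_n(\varphi)-\tau_{n-b}\langle\varphi\rangle|\le\ell^Cn_h^{1-\theta/2}. \tag{5}$$

**Proof.** Let $\widetilde W_{i,k}$ and $\widetilde S_n$ be defined as in (2), with $G$ in place of $G_n$. If $|1-u_j|\le1-\theta/(8\ell)$ for all $j$, then $|\Pi_k(u)|\le2^d(1-\theta/(8\ell))^{k_d-d}$. Hence
$$\sum_k|\Pi_k(u)|\le C\ell^d,\qquad\sum_{k_d>b}|\Pi_k(u)|\le n^{-3}. \tag{6}$$
By Lemma 5.2, $\sum_{k_d\le b}|\widetilde W_{i,k}|\le B$ for a $B$ of the stated form.

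*Replacing $G$ by $G_n$.* For $w\in\mathbb D_1$ and $g,g'\in[\gamma/2,1]$ we have $|\rho_w(g)-\rho_w(g')|\le C\ell|g-g'|$. So on $\mathcal G$ the estimated factors still satisfy $|1-\rho_w|\le1$. Each product has at most $b$ factors, and there are at most $b^d$ products. Changing one factor at a time and applying Lemma 5.2(b) gives
$$\sum_{k_d\le b}|W_{i,k}-\widetilde W_{i,k}|\le\ell^CBn^{-1/2}.$$
This proves the first claim. By (4) and Lemma 5.3, $\sum_{t=1}^NI_t(J)\le\ell^Cn_h$ outside an event of the allowed probability. Therefore
$$|S_n(\varphi)-\widetilde S_n(\varphi)|\le\ell^CBn^{-1/2}n_h\le\ell^Cn_h^{1-\theta/2}.$$

*Fluctuation.* Let $\zeta_t^b$ be $\zeta_t$ with its sum restricted to $k_d\le b$, and put
$$\xi_t=B^{-1}(\mathcal E\zeta_t^b)\,\mathbf 1_{\{\delta_{t+1}+\dots+\delta_{t+D}\ge b\}}.$$
These variables satisfy the hypotheses of Lemma 5.3. On $\mathcal G$ we have $\widetilde S_n(\varphi)=B\sum_{t=1}^{\tau_{n-b}}\xi_t$. Thus, outside another event of the allowed probability,
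$$|\widetilde S_n(\varphi)-\tau_{n-b}B\,\mathbb E\xi_0|\le\ell^CB\sqrt{n_h}\le\ell^Cn_h^{1-\theta/2}.$$

*Bias.* By Lemma 5.2(a), the series for $\Phi$ converges uniformly on $\mathbb D_0$, and $\Phi(0)=\langle\varphi\rangle$. Admissibility gives $\mathbb E|\varphi(\mathcal Z_0,\mathcal Z_{k_1},\dots,\mathcal Z_{k_d})|\le Ch^d$ for every $k$. Hence $\sup_{\mathbb D_0}|\Phi|\le C\ell^dh^d$.

The series for $\mathbb E\zeta_0$ converges uniformly on $\mathbb D_1$. By Lemma 5.1 and the identity theorem, it equals $\Phi$ there. By (6) and Lemma 5.2(b), the restriction to $k_d\le b$ changes $\mathcal E(\mathbb E\zeta_0)$ by $O(n^{-2})$. The indicator in $\xi_0$ changes $B\,\mathbb E\xi_0$ by at most $Be^{-b/4}$. Since $\mathcal E$ commutes with expectation by Cauchy's formula,
$$|B\,\mathbb E\xi_0-\langle\varphi\rangle|\le|\mathcal E\Phi-\Phi(0)|+O(n^{-2})\le\ell^Ch^dn_h^{-\theta/2}.$$
Multiplying by $\tau_{n-b}\le N$ and adding the three bounds gives (5). ∎

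The next two lemmas serve the lower bound.

**Lemma 5.6** *Let $g\in(0,1]$, $\vartheta=\min\{1,g/(1-g)\}$ and $L\ge\Lambda\ge2$. There is a real polynomial $R(z)=\sum_jr_jz^j$ of degree at most $3\Lambda L$ such that*
$$|r_j|\le1,\qquad\tfrac12e^{-(\vartheta+8/\Lambda)L}\le r_0\le e^{-\vartheta L},\qquad\sup_{|z|\le1}|R(1-g+gz)|\le2e^{-L}.$$

**Proof.** For $g\ge1/2$ take the constant $e^{-L}$. Otherwise put $g'=g+1/(2\Lambda)\le3/4$ and $\lambda=Lg'/(1-g')$. Then $\vartheta L\le\lambda\le(\vartheta+8/\Lambda)L$.

The function $Q(z)=\exp\{-\lambda(1+z)/(1-z)\}$ is bounded by $1$ in the unit disc, so its Taylor coefficients are bounded by $1$. On the disc with diameter $[1-2g',1]$, the point $1$ excepted, we have $\operatorname{Re}\frac{1+z}{1-z}\ge\frac{1-g'}{g'}$. Hence $|Q|\le e^{-L}$ there.

Multiplication by $1-1/\Lambda$ maps the disc with diameter $[1-2g,1]$ into that set. Let $R$ be the Taylor polynomial of $Q((1-1/\Lambda)z)$ of degree $\lceil2\Lambda L\rceil$. On the closed unit disc the truncation error is at most $\Lambda e^{-2L}\le e^{-L}$. Finally $r_0=e^{-\lambda}$. ∎

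We now build two series that differ in what follows a run of low values. Truncation hides the length of the run, and in particular whether that length was zero.

Let $u\in(0,1)$, and let $F_u$ be $F$ conditioned on $\{y:F(y)\le u\}$. Put $\gamma_u=\int G\,dF_u>0$. Take $R$ from Lemma 5.6 with $g=\gamma_u$, and write $\theta_u$ for the corresponding $\vartheta$. Given $0<\eta\le u/2$, set
$$M=\Big\lceil\frac{3\Lambda L+1}{\gamma_u}\Big\rceil,\qquad D_0=M+d,\qquad\pi=\frac\eta{D_0},\qquad a=\frac{\pi M}{2(1-\pi)}\le\eta .$$
Since $F_u\le F/u$ as measures, $F_{\rm sh}=(1+a)F-aF_u$ is a probability law. Let $\psi:\mathbb R^d\to[-1,1]$ have $F$-mean zero in its first argument, whatever the others are. Let $\omega:\mathbb R\to[-1,1]$ have $F$-mean zero.

For $\sigma\in\{0,1\}$, draw a random block as follows.

- With probability $1-\pi$ the block is *short* and consists of one term with law $F_{\rm sh}$.
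- With probability $\pi$ it is *long*. Draw $V$ uniformly from $\{0,\dots,M\}$. The block starts with a vector $x$ of $d$ independent $F$-terms, followed by $V$ independent $F_u$-terms, which we call *middle* terms. Given all these, its last term has law $(1+\sigma r_V\psi(x)\omega(y))\,dF(y)$.

Concatenate iid blocks. Let $\mathbb P_\sigma$ be the stationary version, in which the block covering date $0$ is length-biased and uniformly positioned. Set $\mathcal X_t=\mathcal Y_t$. The mean block length is $\bar m=1+\pi(d+M/2)\le2$. The *layout*, meaning the positions and lengths of all blocks, has the same law under both measures.

**Lemma 5.7** *(a) Under both measures $\mathcal Y_t$ has df $F$, and $\alpha(k)\le(2\eta)^{\lceil k/D_0\rceil}$.*

*(b) The laws of $(\mathcal Y_0,\dots,\mathcal Y_d)$ under $\mathbb P_1$ and $\mathbb P_0$ differ by the signed measure $\Delta\,(\psi\otimes\omega)F^{\otimes(d+1)}$, where $\eta r_0/(2D_0^2)\le\Delta\le\eta r_0$.*

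*(c) Let the parameters vary with $n$ so that $\eta\to0$ and $ne^{-2L}\int\psi^2dF^{\otimes d}=O(1)$. Then the total variation distance between the two laws of the first $n$ records tends to $0$.*

**Proof.** Given its length, a long block has density $1+\sigma r_V\psi\omega$ with respect to a product law. Integrating out either its first or its last term removes the dependence on $\sigma$.

(a) The marginal is therefore
$$\bar m^{-1}\{(1-\pi)F_{\rm sh}+\pi(d+1)F+\pi(M/2)F_u\}=F.$$

Call $t$ a *cut* if a block ends at $t$. This can fail only if a long block starts in $(t-D_0,t]$. Given the blocks that start by date $t-D_0$, that has probability at most $\pi D_0=\eta$. Take an independent copy of the series, and let $S\ge0$ be the first common cut. Inspecting the dates $0,D_0,2D_0,\dots$ gives $\mathbb P(S\ge k)\le(2\eta)^{\lceil k/D_0\rceil}$.

Replacing the series by its copy after $S$ changes neither its law nor its past up to date $0$. On $\{S<k\}$, its future from date $k$ is then that of the copy, which is independent of this past. Hence $\alpha(k)\le\mathbb P(S\ge k)$.

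(b) Given the layout, the law of the window depends on $\sigma$ only if the window contains both ends of a long block. This forces the window to be a long block with $V=0$. So $\Delta=\pi r_0/(\bar m(M+1))$.

(c) Except with probability at most $\eta$, date $0$ is a cut, and the series from date $1$ on is a concatenation of iid blocks. The first term of a block is retained with probability at least $\mu$, because $\gamma_u\le\mu$. So with probability tending to $1$, the first $n$ records come from the first $\lceil2n/\mu\rceil$ blocks.

For each of these blocks, reveal its type and all its terms with their truncation variables, except that deleted middle terms are removed without trace. This determines the records. Given $V$, the number $V^*$ of retained middle terms is $\mathrm{Bin}(V,\gamma_u)$. Given $V^*$, the retained middle terms and their truncation variables have a fixed law, independent of everything else. Put
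$$r_k^*=\sum_{j=0}^Mr_j\,\mathbb P(\mathrm{Bin}(j,\gamma_u)=k),\qquad e_k=\sum_{j=0}^M\mathbb P(\mathrm{Bin}(j,\gamma_u)=k).$$
Then $\mathbb P(V^*=k)=e_k/(M+1)$. The likelihood ratio of a revealed block is $1$ if the block is short, and $1+\psi(x)\omega(y)r^*_{V^*}/e_{V^*}$ if it is long.

Since $\sum_kr_k^*z^k=R(1-\gamma_u+\gamma_uz)$, we have $r_k^*=0$ for $k>3\Lambda L$, and Parseval's identity gives $\sum_k(r_k^*)^2\le4e^{-2L}$. Decomposing according to the trial of the $(k+1)$th success gives
$$\gamma_ue_k=\mathbb P(\mathrm{Bin}(M+1,\gamma_u)\ge k+1).$$
For $k\le3\Lambda L$ this is at least $1/2$, because a binomial variable is at least the integer part of its mean with probability at least $1/2$ [6].

The $\chi^2$-divergence for one block is therefore at most $8\pi e^{-2L}\int\psi^2dF^{\otimes d}=o(1/n)$. As $1+\chi^2$ is multiplicative over independent blocks, the divergence for $\lceil2n/\mu\rceil$ blocks tends to $0$. So does the total variation distance. ∎

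**Proof of Theorem 3.1** The sequence $(\mathcal Z_t,\mathcal T_t)$ is ergodic, being the product of an ergodic sequence and an iid one. Suppose that the two laws of the records are not singular. Then a statistic that converges almost surely to a constant under each law has the same limit under both.

The empirical df of the $(Y_i,T_i)$ converges to the df of $(\mathcal Y_0,\mathcal T_0)$ given $\delta_0=1$. Under (T1) this df determines $(F,G)$, by Woodroofe [16, Theorem 1]. So the models share $F$, $G$ and $\mu$.

For bounded $\varphi$ and real $w\ge1$, $\zeta_{\tau_i}(w)$ is then the same function of the sequence of records in both models. Since $|\zeta_0(w)|\le\|\varphi\|_\infty\delta_0/g_0$ is integrable, the ergodic theorem and Lemma 5.1 give
$$\frac1n\sum_{i=1}^n\zeta_{\tau_i}(w)=\frac1n\sum_{t=1}^{\tau_n}\zeta_t(w)\longrightarrow\frac{\Phi(w)}\mu\quad\text{a.s.}$$
The two functions $\Phi$ thus agree on $[1,\infty)$, and by analyticity on $(0,\infty)$. Letting $w\downarrow0$ shows that $\langle\varphi\rangle$ is the same in both models. This holds for every $d$ and $\varphi$. ∎

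**Proof of Proposition 3.1** For (i), apply (5) with $h=1$ to $\varphi$ and to $1$, and use $\tau_{n-b}\ge n/2$.

For (ii), we first make (5) uniform over the functions $\varphi_{x,y}$, $x\in\Omega$, $y\le\infty$. Take a net of $\Omega$ with mesh $hn_h^{-1/2}$ in the sup norm. For a net point $\bar x$, let $J=\bar x+[-2h,2h]^d$ and
$$\mathfrak m(E)=\sum_{j=1}^D\mathbb E\big[I_0(J)\mathbf 1_E(\mathcal Y_j)\big].$$
This measure has no atoms, and its mass is at most $\ell^Ch^d$. Cut the line into $\lceil\sqrt{n_h}\rceil$ intervals of equal mass. Suppose that $x$ is within the mesh of $\bar x$, and that $y$ lies in a cell $E$ with right endpoint $\bar y\le\infty$. By (K),
$$|\varphi_{x,y}-\varphi_{\bar x,\bar y}|\le C\,\mathbf 1_J(x'_0,\dots,x'_{d-1})\big(n_h^{-1/2}+\mathbf 1_E(y'_d)\big).$$
Consequently $N|\langle\varphi_{x,y}-\varphi_{\bar x,\bar y}\rangle|\le\ell^C\sqrt{n_h}$. On $\mathcal G$, the bound on the weights gives
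$$|S_n(\varphi_{x,y}-\varphi_{\bar x,\bar y})|\le CB\sum_{t=1}^NI_t(J)\Big(n_h^{-1/2}+\max_{1\le j\le D}\mathbf 1_E(\mathcal Y_{t+j})\Big)\le\ell^CB\sqrt{n_h}.$$
The last step applies Lemma 5.3 to each of the two sums.

There are at most $Ch^{-d}n_h^{(d+1)/2}$ pairs $(\bar x,E)$. By (H), the exceptional events of Lemmas 5.3 and 5.5 for all these pairs have total probability at most
$$Cn^2n_h^{-(\nu+2-d)/2}\le Cn^{-2(\nu-2d-2)/(4+d)}\le Cn^{-1-c},$$
where the last inequality uses $\nu>4+5d/2$. Thus whp, uniformly in $x\in\Omega$ and $y\le\infty$,
$$\big|S_n(\varphi_{x,y})/\tau_{n-b}-\langle\varphi_{x,y}\rangle\big|\le\ell^Ch^dn_h^{-\theta/2}.$$

Finally, $\langle\varphi_{x,\infty}\rangle\ge h^d/A$ by (D1). The symmetry of $K$, together with (D1) and (D3), gives
$$\langle\varphi_{x,y}\rangle-F(y|x)\langle\varphi_{x,\infty}\rangle=h^d\!\int K(s)\{F(y|x-hs)-F(y|x)\}\,v(x-hs)\,ds=O(h^{d+2}).$$
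Taking the ratio in (3) completes the proof. ∎

**Proof of Theorem 3.2** On $\mathcal G$ we have $F(\min_iY_i)\le\gamma^{-1}F^*(\min_iY_i)\le\ell^Cn^{-1/2}$. By Lemma 5.4(b) and the continuity of $G$, $|\theta_n-\theta|$ is then bounded by a deterministic null sequence. Under (T3) it is $O(n^{-c})$.

The bandwidth $\hat h$ takes $O(\ell)$ possible values, all satisfying (H). Proposition 3.1(ii) holds whp for all of them at once. Hence whp
$$\epsilon_n:=\sup_{x\in\Omega}\sup_y|F_n(y|x)-F(y|x)|\le n^{-\kappa+o(1)}, \tag{7}$$
and $\epsilon_n\le\ell^Cn^{-\kappa}$ under (T3).

Let $A\epsilon_n<z\le1/A$. By (D4) and the monotonicity of $F(\cdot|x)$, we have $F_n(y|x)<p$ for all $y\le q_p(x)-z$, while $F_n(q_p(x)+z|x)>p$. Therefore $|q_{p,n}(x)-q_p(x)|\le A\epsilon_n$. This argument does not need $F_n(\cdot|x)$ to be monotone. ∎

**Proof of Corollary 4.1** The function $F_n(\cdot|x)$ is a right-continuous step function running from $0$ to $1$. It is less than $p$ to the left of $q_{p,n}(x)$ and at least $p$ at that point. By continuity of $F(\cdot|x)$, we get $|F(q_{p,n}(x)|x)-p|\le\epsilon_n$ for all $p$. Now use (7). ∎

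**Proof of Theorem 3.3** We use Le Cam's two-point bound [15, Chapter 2]. If the targets under two laws are $2s$ apart, then under one of the laws any estimator errs by at least $s$ with probability at least $(1-\mathrm{TV})/2$. Here $\mathrm{TV}$ is the total variation distance between the laws of the data. We first choose $\psi$, $\omega$ and $L$, supposing that $\eta\to0$. The parameters $u,\Lambda,\eta$ are fixed at the end.

*Part (i).* Centre $\varphi$ under $F$ in both $y_0$ and $y_d$. By hypothesis the result is nonzero in $L^2(F^{\otimes(d+1)})$. It is therefore not orthogonal to some product $\psi\otimes\omega$ of bounded functions. After centring and rescaling, $\psi$ and $\omega$ meet the requirements of the construction, and $\int\varphi\,(\psi\otimes\omega)\,dF^{\otimes(d+1)}\ne0$. Take $L=\ell/2$. By Lemma 5.7, the two values of $\langle\varphi\rangle$ are at least $c\Delta$ apart, and $\mathrm{TV}\to0$.

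*Part (ii).* Take $u<F(\inf U)$, $h=n^{-\theta_u/(4+d\theta_u)}$ and $L=\frac12\log(nh^d)$. Then $r_0\le e^{-\theta_uL}=h^2$. In both parameter choices below, $\theta_u$ stays away from $0$, so $h\to0$. Let $\psi_0$ be smooth and supported in $[-1,1]$, with $0\le\psi_0\le\psi_0(0)=1$. Put $\omega=1-2F$ and
$$\psi(x)=\frac12\Big[\psi_0\Big(\frac{x_0-x_0^*}h\Big)-c_h\,\psi_0\Big(\frac{x_0-x_0^*-2h}h\Big)\Big]\prod_{j=1}^{d-1}\psi_0\Big(\frac{x_j-x_j^*}h\Big),$$
where $c_h\to1$ gives the bracket $F$-mean zero. Then $\int\psi^2dF^{\otimes d}\le Ch^d$, so Lemma 5.7(c) applies.

Under $\mathbb P_0$, given the layout, the terms are independent with laws $F_{\rm sh}$, $F$ or $F_u$. On $U$ these have the constant densities $1+a$, $1$ and $0$ with respect to $F$. The dates $0,\dots,d$ are all short blocks with probability $1-O(\eta)$. It follows that $v(x)=c_n\prod_jf(x_j)$ on $U^d$, with $c_n\to1$. It also follows that for $x\in U^d$ the conditional law of $\mathcal Y_d$ is a mixture $\bar F=(1+a')F-a'F_u$ not depending on $x$, with $a'\to0$.

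By Lemma 5.7(b), $v$ is the same under $\mathbb P_1$, and the forecast df under $\mathbb P_\sigma$ is
$$F^{(\sigma)}(y|x)=\bar F(y)+\sigma\frac\Delta{c_n}\,\psi(x)F(y)(1-F(y)),\qquad x\in U^d. \tag{8}$$
For $A$ large enough, depending only on $F,U,p,d$, the conditions (D) now hold:

- (D1) follows from the form of $v$.
- For (D2), condition on the layout. Any $r$ terms then have density at most $(4\sup_Uf)^r$ on $U^r$.
- (D3) holds because the $x$-derivatives in (8) are $O(\Delta h^{-2})=O(\eta)$.
- (D4) holds because (8) converges uniformly to $F(y)$ and has $y$-derivative $(1+o(1))f(y)$ on $U$.

Let $q^{(0)}$ and $q^{(1)}$ be the two quantiles at $x^*$. Both tend to $F^{-1}(p)$, and $\psi(x^*)=1/2$. So (8) gives $\bar F(q^{(0)})-\bar F(q^{(1)})\ge c\Delta$. Since $\bar F$ is uniformly Lipschitz on $U$, the quantiles are at least $c\Delta$ apart.

*Choice of $u,\Lambda,\eta$.* Let $s(\vartheta)$ denote $\vartheta/2$ in part (i) and $2\vartheta/(4+d\vartheta)$ in part (ii). In both cases $s$ is $\frac12$-Lipschitz, $e^{-\theta_uL}=n^{-s(\theta_u)}$, and $c\ell\le L\le\ell/2$. Lemmas 5.6 and 5.7 give
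$$\Delta\ge\frac\eta{4D_0^2}\;n^{-s(\theta)-(\theta_u-\theta)/2-4/\Lambda}. \tag{9}$$

As $u\downarrow0$ we have $\gamma_u\downarrow\gamma$. So we may fix $u$ and $\Lambda$ with $(\theta_u-\theta)/2+4/\Lambda\le\varepsilon/2$. Then $D_0\asymp\ell$. Take $2\eta=e^{-c'D_0}$, with $c'>0$ so small that $\eta\ge n^{-\varepsilon/4}$. By (9), $\Delta/n^{-s(\theta)-\varepsilon}\to\infty$. Lemma 5.7(a) gives
$$\alpha(k)\le e^{-c'\max(k,D_0)}.$$
For large $n$ this is at most $k^{-\nu}$ for all $k\ge1$, so (M) holds. It likewise lies below any prescribed positive sequence $e^{-o(k)}$. This proves (i), (ii) and Remark 3.4.

If $\gamma>0$ and (T3) holds, take instead $u=\ell^{-1/\beta}$, $\Lambda=L$ and $2\eta=u(2D_0)^{-\nu}$. Then $\theta_u-\theta=O(1/\ell)$ and $D_0=O(\ell^2)$, so (9) gives $\Delta\ge\ell^{-C}n^{-s(\theta)}$. With $j=\lceil k/D_0\rceil$,
$$\alpha(k)\le(2D_0)^{-\nu j}\le(jD_0)^{-\nu}\le k^{-\nu}.$$
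Thus (M) holds again, and the last assertion follows. ∎
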